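\documentclass[english]{elsart}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}

\newenvironment{proof}{\par \sf Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{corollary}{\begin{coro}}{\end{coro}}

\newcommand{\rK}{\mathit{rK}}
\newcommand{\pK}{\mathit{pK}}

\begin{document}

\begin{frontmatter}

\title{{\Large \bf A Time Hierarchy for Randomized Decompression,
with Spacing That Is Optimal Relative to an Oracle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $t$ be a polynomial time bound with $t(n)\geq cn$, where $c$ depends only
on the universal machine. For every large $n$, polynomially more time shortens
the shortest randomized program of some string of length $n$ or $3t(n)$ by any
prescribed multiple of $\log n$ bits. This needs no hardness assumption, covers
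both private and public coins, and holds relative to every oracle. Relative to
one recursive oracle the length $3t(n)$ is optimal up to a constant factor: for
infinitely many $n$, even $2^{t(n)/c}$ steps save at most $c$ bits on every
string of every length from $n$ to $t(n)/c$. Relative to the same oracle, every
polynomial-time sampler of $n$-bit strings is matched by a linear-time sampler,
within statistical distance $2^{-n}$, for infinitely many $n$. Hence no
relativizing proof extends Watson's time hierarchy for sampling to almost all
lengths.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The time-bounded Kolmogorov complexity of a string measures how far it can be
compressed when decompression has a deadline. Fix a universal machine $U$. Then
$C^\tau(x|y)$ is the least length of a program from which $U$, given $y$,
prints $x$ within $\tau$ steps, and $C(x|y)$ is the same without a deadline
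\cite{LiVi08}.

A decompressor may also toss coins. With private coins we get the
{\em randomized complexity} $\rK^\tau(x|y)$, the least length of a program that
prints $x$ within $\tau$ steps with probability at least $\frac23$
\cite{LOS21}. With public coins we get the {\em probabilistic complexity}
$\pK^\tau(x|y)$, the least $k$ such that, for at least $\frac23$ of the coin
sequences, some program of length at most $k$ prints $x$ within $\tau$ steps
\cite{GKLO22}. Clearly $\pK^\tau\leq\rK^\tau\leq C^\tau$. A function $t$ in the
superscript stands for $\tau=t(|x|)$. The survey \cite{LO22} describes the uses
of these measures. We ask at which lengths a randomized decompressor can be
shown to profit from more time.

\subsection{Related Work}

In the line of Barzdins's lemma \cite{Ba68}, Daylight, Koolen and Vit\'anyi
\cite{DKV} proved the following; see also \cite{AFMV}.

\begin{lemma}\label{lem.dkv}
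Fix a total recursive $t$ and positive integers $k_0,k_1$. At every large length
$n$, the inequality $C^t(x|n)\geq n-k_1$ holds for a constant fraction of the
strings with $C(x|n)\leq k_0\log n$.
\end{lemma}

The proof runs all short programs and avoids their outputs. The resulting
strings can be decompressed in about $2^nt(n)$ steps, at every large length and
relative to every oracle. The amount of extra time that is needed to gain
anything is the subject of the compression hierarchies of Longpr\'e \cite{Lo86}
and Talebanfard \cite{Ta11}.

Against randomized programs this diagonalization meets an obstacle. Sampling
cannot classify a program whose success probability is near the threshold, so
different runs may select different strings. Trying all coin sequences removes
the obstacle, at a cost of $2^{O(t(n))}$ steps. Lu, Oliveira and Santhanam
\cite{LOS21} relate the corresponding construction problem to hierarchy theorems
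for probabilistic time.

The closest unconditional result is Watson's time hierarchy for sampling
\cite{Wa14}. For every constant $k\geq2$, polynomial $t$ and inverse polynomial
$\varepsilon$, there is a polynomial-time samplable family of distributions on
$k$ points that no time-$t$ sampler approximates within statistical distance
$1-1/k-\varepsilon$ at all lengths. The proof is a delayed diagonalization. It
finds a failure somewhere in an exponentially long interval of lengths. For
classes of languages, Fortnow and Santhanam \cite{FS17} obtained separations in
intervals of polynomial size. We know of no earlier result of that kind for
$\rK$ or $\pK$.

Oracles that store the answers of exponential-time machines go back to Wilson
\cite{Wi85} and Heller \cite{He86}. Buhrman, Fortnow and Santhanam \cite{BFS09}
gave an oracle against an almost-everywhere hierarchy for nondeterministic time.
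Rettinger and Verbeek \cite{RV01} collapsed bounded-error time for nonadaptive
oracle access. Our oracle has to store entire output distributions, for machines
that can sample those distributions and react to what they see.

Our proofs borrow several ideas. Korten and Pitassi \cite{KP24}, after Chen,
Hirahara and Ren \cite{CHR24} and Li \cite{Li24}, reduced the task of finding a
string outside the range of a function to that of finding the extreme element of
a linear order. Lemma~\ref{lem.order} is a version of their reduction that
preserves the input length. The use of Yao's predictor \cite{Ya82} to obtain
pseudorandom samples from range avoidance is due to Korten \cite{Ko21}.
Self-consistent distributions obtained as fixed points occur in \cite{De91} and
in the reflective oracles of \cite{FTC15}, which answer at random, whereas our
oracle is an ordinary set. Topological obstacles to reproducible sampling occur
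in \cite{DPVV23}, and the separate treatment of likely queries in \cite{IR89}.

\subsection{Present Results}

Polynomials have nonnegative integer coefficients. Our conventions on $U$,
including simulation with constant slowdown, are in
Section~\ref{sec.prelim}. A {\em sampler} is a randomized machine that prints
a string on input $n$. Its time is measured as a function of $n$.

\begin{theorem}\label{thm.main}
There are a constant $c$ and a recursive oracle $O$ such that the following hold
for every polynomial $t$ with $t(n)\geq cn$.

{\rm (i)} For every positive integer $b$ there are a polynomial $T$ and a
constant $c'$ such that every sufficiently large $n$ satisfies {\rm (a)} or
{\rm (b)}.

{\rm (a)} For every $k$ with $c'\leq k\leq n-c'\log n$, at least a fraction
$2^{-c'}$ of the strings $x$ of length $n$ with $\rK^T(x|n)\leq k$ have
$\pK^t(x|n)\geq k+b\log n$.

{\rm (b)} Some string $x$ of length $N=3t(n)$ has both
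\[
\rK^T(x|N)\leq\rK^t(x|N)-b\log n,\qquad
\pK^T(x|N)\leq\pK^t(x|N)-b\log n.
\]
This holds without an oracle and relative to every oracle
{\rm (}Lemma~\ref{lem.hierarchy}{\rm )}.

{\rm (ii)} Relative to $O$ there are infinitely many $n$ such that, with
$\tau=2^{t(n)/c}$, every string $x$ of every length $m$ with
$n\leq m\leq t(n)/c$ has
\[
\rK^t(x|m)\leq\rK^\tau(x|m)+c,\qquad \pK^t(x|m)\leq\pK^\tau(x|m)+c
\]
{\rm (}Lemma~\ref{lem.collapse}{\rm )}.

{\rm (iii)} Relative to $O$, for every polynomial-time sampler $P$ there are a
linear-time sampler $P'$, an $\varepsilon>0$ and infinitely many $s$ with the
following property. If $s\leq n\leq2^{\varepsilon s}$ and the outputs of $P$ on
$n$ have at most $s$ bits, then $P$ and $P'$ on input $n$ have statistical
distance at most $2^{-s}$ {\rm (}Corollary~\ref{cor.samplers}{\rm )}.
\end{theorem}

Since $\pK\leq\rK$, both alternatives in item (i) give a saving of $b\log n$
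bits for both measures. So more time helps at length $n$ or at length $3t(n)$.
By item (ii), no relativizing proof can replace $3t(n)$ by a length between $n$
and $t(n)/c$, or by all these lengths together. This remains so if one asks only
for an unbounded saving and allows exponential time.

The time $\tau$ in item (ii) is also optimal up to the constant in the exponent.
Fewer than $\frac32 2^{n-1}$ strings of length $n$ have $\pK^t(x|n)<n-1$, and
the first string not among them can be found from $n$ in $2^{O(t(n))}$ steps.
Thus, relative to $O$, a diagonalization against randomized programs that works
at all large lengths needs time exponential in $t(n)$. Against deterministic
programs, about $2^nt(n)$ steps suffice.

Item (iii) applies at $n=s$ to all samplers of $n$-bit strings. For outputs of
$O(\log n)$ bits it applies, with a small enough $\varepsilon$, to the entire
interval from $s$ to $2^{\varepsilon s}$. The exponentially long intervals in
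Watson's proof are therefore unavoidable for relativizing methods.

Section~\ref{sec.prelim} fixes conventions. Section~\ref{sec.helps} proves
item (i), Section~\ref{sec.oracle} proves items (ii) and (iii), and
Section~\ref{sec.concl} states what remains open.

\section{Preliminaries}\label{sec.prelim}

Strings are binary, $\epsilon$ is the empty string, and logarithms have base
$2$. A machine receives a program $p$, a condition $y$ and a one-way tape of
coins $\omega$. Programs need not be self-delimiting, and numbers are given in
binary. Machines have a fixed number, at least three, of work tapes. Oracle
queries are written on a separate tape, which a query does not erase.

We take a standard universal machine $U$ for this model. For every machine $M$
there is a string $\sigma_M$ such that $U(\sigma_Mp,y,\omega)=M(p,y,\omega)$,
with a slowdown by a constant factor that depends only on $M$. We take $c$ so
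large that $C^{cn}(x|n)\leq n+c$ for all $x$ of length $n\geq1$.

The {\em $k$-bit code} of a string $p$ with $|p|<k$ is $p10^{k-1-|p|}$. Every
$k$-bit string except $0^k$ is such a code.

We use Brouwer's fixed point theorem and the following fact about Reed--Solomon
codes concatenated with Hadamard codes; see \cite{STV01}.

\begin{lemma}\label{lem.code}
For all positive integers $\ell,h$ there is a map
$E:\{0,1\}^\ell\rightarrow\{0,1\}^H$, with $H$ polynomial in $\ell$ and $h$,
such that in deterministic time polynomial in $\ell$ and $h$ one can compute
$E$, and can list, for a given $v\in\{0,1\}^H$, all $w$ for which $E(w)$ agrees
with $v$ in at least a fraction $\frac12+\frac1h$ of the positions.
\end{lemma}

\section{Lengths at Which Time Helps}\label{sec.helps}

Consider the greatest element of an efficiently decidable linear order. We can
delete the last $d$ bits of any program for it: the decompressor tries all
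completions and keeps the greatest output. Erratic behavior of the other
completions does no harm. Hence either more time shortens the program, or the
program was so short that the element can be found by trying all short programs.
In the second case we use such elements to build a fixed pseudorandom sample,
and with this sample we diagonalize. We begin with the orders.

\begin{lemma}\label{lem.order}
For every $F:\{0,1\}^N\rightarrow\{0,1\}^{N+1}$ there are a linear order $\prec$
on $\{0,1\}^N$ and a function $\beta:\{0,1\}^N\rightarrow\{0,1\}$ such that, if
$q$ is the greatest element, then $q\beta(q)$ is outside the range of $F$. Both
$\prec$ and $\beta$ are computed in time polynomial in $N$ by fixed
deterministic algorithms with access to $F$.
\end{lemma}
\begin{proof}
Write $F(q)=\pi(q)\lambda(q)$, where $\pi(q)$ has $N$ bits. Call the bit
$\lambda(q)$ the {\em label} of $q$. Define $N$-bit strings $q[0],q[1]$ by
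\[
q[0]\,q[1]=\lambda(\pi^{2N-1}(q))\cdots\lambda(\pi(q))\,\lambda(q).
\]
Put $q[\epsilon]=q$ and $q[ve]=(q[v])[e]$ for a string $v$ and a bit $e$. For
$v\in\{0,1\}^N$ let $\gamma(v)=1-\lambda(v[v])$.

{\em Auxiliary orders.} For every $v$ with $|v|\leq N$ we define a linear order
$<_v$ on $\{0,1\}^N$. If $|v|=N$, the strings with label $\gamma(v)$ lie above
the others, and each of the two groups is ordered lexicographically. If $|v|<N$,
we order the strings $q$ by the triples $(q[0],q[1],q)$. The first component in
which two triples differ decides, and the three components are compared by
$<_{v0}$, by $<_{v1}$ and lexicographically. A comparison makes at most one
recursive call, so it takes polynomial time.

{\em Chains.} Let $L=2N^2+1$. A {\em chain} is a sequence $q_0,\ldots,q_j$ with
$j\leq L$ and $\pi(q_i)=q_{i-1}$ for $1\leq i\leq j$. Write $p=q_0$, let $v_i$
be the prefix of $p$ of length $N-i$, and let $r_i=q_{1+2Ni}$. We prescribe
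labels for $q_1,q_2,\ldots$ as follows. The label prescribed for $q_1$ is
$\gamma(p)$. For $0\leq i<N$ write $v_i=v_{i+1}e$. The labels prescribed for the
$2N$ elements after $r_i$ spell $u_0u_1$, where
\[
u_e=r_i,\qquad u_{1-e}=(p[v_{i+1}])[1-e].
\]
For $j<L$, the label prescribed for $q_{j+1}$ is computable in polynomial time
from $q_0,\ldots,q_j$. A chain is {\em correct} if $q_1,\ldots,q_j$ have their
prescribed labels.

In a correct chain with $j=L$ we have $r_i>_{v_i}p[v_i]$ for $0\leq i\leq N$.
For $i=0$ this holds because $\lambda(r_0)=\gamma(p)\neq\lambda(p[p])$. For the
induction step, correctness gives $r_{i+1}[0]\,r_{i+1}[1]=u_0u_1$. So $r_{i+1}$
and $p[v_{i+1}]$ have the same component $[1-e]$. Their components $[e]$ are
$r_i$ and $p[v_i]$, and the first is greater under $<_{v_i}$. This completes the
induction. The case $i=N$ reads
\begin{equation}\label{eq.chain}
q_L>_\epsilon q_0 .
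\end{equation}

{\em The order.} A {\em candidate} of $q$ is a pair $(\pi^j(q),j)$ with
$0\leq j<L$ such that the chain $\pi^j(q),\ldots,\pi(q),q$ is correct. The pair
$(q,0)$ is always a candidate. Compare pairs first by $<_\epsilon$ and then by
$j$, and call the greatest candidate of $q$ its {\em rank}. Let $\prec$ order
strings by rank, with ties broken lexicographically. Let $\beta(q)$ be the next
prescribed label in the chain that gives $q$ its rank. Both are computable in
polynomial time.

Suppose that $q$ has rank $(p,j)$ and that $F(q')=q\beta(q)$. Appending $q'$ to
the chain of $q$ gives a correct chain. If $j+1<L$, then $(p,j+1)$ is a
candidate of $q'$. If $j+1=L$, then $(q',0)$ exceeds $(p,j)$ by
(\ref{eq.chain}). In both cases $q\prec q'$, so $q$ is not the greatest element.
\end{proof}

Now fix $t$ and $b$, let $a$ be the degree of $t$, and let $n$ be large. Put
\[
N=3t(n),\qquad m=t(n)+n,\qquad d=(a+b+1)\lceil\log n\rceil,\qquad
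\eta=2^{-d-4}.
\]
For $1\leq k\leq n$ define $S_k:\{0,1\}^m\rightarrow\{0,1\}^{d+4}$ as follows.
Read the first $k$ bits of the argument as the code of a program. Run this
program on condition $n$ for $t(n)$ steps, with the last $t(n)$ bits as coins.
If it prints an $n$-bit string, return the first $d+4$ bits of that string. In
all other cases return $0^{d+4}$.

A {\em test} is a predicate $D(\rho)$ of the form ``$S_k(\rho)=y$''. Each test
is named by $O(\log n)$ bits and is computable in polynomial time. We build a
sample that is accurate for all tests. To keep the orders on strings of length
$N$, we build it one column at a time.

\begin{lemma}\label{lem.sample}
There are linear orders $\prec_1,\ldots,\prec_m$ on $\{0,1\}^N$, with greatest
elements $q_1,\ldots,q_m$, such that:

{\rm (i)} The order $\prec_i$ is decidable in deterministic time polynomial in
$n$, given $n$ and $q_1,\ldots,q_{i-1}$.

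{\rm (ii)} From $n$ and $q_1,\ldots,q_m$ one can compute, in deterministic time
polynomial in $n$, a list $\rho_1,\ldots,\rho_H$ of $m$-bit strings on which the
frequency of every test is within $\eta$ of its probability on $\{0,1\}^m$.
\end{lemma}
\begin{proof}
Take $E$ from Lemma~\ref{lem.code} with $\ell=N+1$ and $h=m/\eta$. The strings
$\rho_j$ will be the rows of a matrix with $H$ rows and $m$ columns.

Suppose that the first $i-1$ columns have been chosen, and let $\rho_j'$ be the
part of row $j$ that they determine. A {\em predictor} consists of a test $D$, a
string $z\in\{0,1\}^{m-i+1}$ and a bit $e$. Its {\em guess} is the $H$-bit
string whose $j$th bit is $D(\rho_j'z)\oplus e$. Define
$F_i:\{0,1\}^N\rightarrow\{0,1\}^{N+1}$ by reading the argument as a predictor
and an index, applying the list decoder to the guess, and returning the list
entry with that index. Invalid arguments are mapped to $0^{N+1}$. All predictors
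and indices fit, because they take $m+O(\log n)\leq N$ bits.

Lemma~\ref{lem.order}, applied to $F_i$, gives $\prec_i$ and $\beta_i$. Let
column $i$ be $E(q_i\beta_i(q_i))$. Item (i) and the time bound in item (ii) are
now clear.

The string $q_i\beta_i(q_i)$ is outside the range of $F_i$, and the guesses are
closed under complement. Hence every guess agrees with column $i$ in a fraction
of the positions that is within $\eta/m$ of $\frac12$.

Fix a test $D$. Let $\alpha_i$ be its probability on a string whose first $i$
bits come from a random row and whose other bits are uniform. Choose $z$
uniformly, and let $e$ be the complement of its first bit $z_1$. The predictor
then guesses $z_1$ exactly when $D$ holds. Given that $z_1$ is the true bit, $D$
holds with probability $\alpha_i$. Given that it is not, $D$ holds with
probability $2\alpha_{i-1}-\alpha_i$. The expected agreement is therefore
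\[
\tfrac12\alpha_i+\tfrac12(1-2\alpha_{i-1}+\alpha_i)
=\tfrac12+\alpha_i-\alpha_{i-1}.
\]
So $|\alpha_i-\alpha_{i-1}|\leq\eta/m$ for every $i$, and
$|\alpha_m-\alpha_0|\leq\eta$.
\end{proof}

\begin{lemma}\label{lem.hierarchy}
Item {\rm (i)} of Theorem~\ref{thm.main} holds.
\end{lemma}
\begin{proof}
The following algorithm is given $n$, the strings $q_1,\ldots,q_{i-1}$, and a
string $u$.

{\bf Algorithm} ${\cal A}(i,u)$

{\bf Step 1.} Draw $n$ independent coin sequences of $t(N)$ bits each.

{\bf Step 2.} With each of these sequences, run every program that extends $u$
by at most $d$ bits, on condition $N$, for $t(N)$ steps.

{\bf Step 3.} Return the $\prec_i$-greatest output of length $N$, or $0^N$ if
there is none. {\bf End of Algorithm}

For $|u|=O(N)$ this takes time polynomial in $n$. The algorithm returns $q_i$ as
soon as one of its runs prints $q_i$. In particular, if $\pK^t(q_i|N)\leq d$,
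then ${\cal A}(i,\epsilon)$ returns $q_i$ with probability at least $1-3^{-n}$.

{\em Case 1: $\pK^t(q_i|N)>d$ for some $i$.} Take the least such $i$. Let $M$ be
the following machine with condition $N$. It recovers $n$ from $N=3t(n)$, and
reads its program as the number $i$, in $\lceil\log(m+1)\rceil$ bits, followed
by a string $u$. It calls ${\cal A}(1,\epsilon),\ldots,{\cal A}(i-1,\epsilon)$
to obtain $q_1,\ldots,q_{i-1}$, and then prints ${\cal A}(i,u)$. The positions
of the coins used by each call do not depend on $u$.

Let $\ell=\pK^t(q_i|N)$. With probability at least $1-m3^{-n}\geq\frac23$, the
first $i-1$ calls succeed and, for one of the coin sequences of the last call,
some program of length at most $\ell$ prints $q_i$. Delete the last $d$ bits of
this program, or all its bits if it has fewer. The result $u$ has length at most
$\ell-d$, and makes $M$ print $q_i$ with these coins. For a large enough
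polynomial $T$ we get
\[
\pK^T(q_i|N)\leq\ell-d+\log m+O(1)\leq\ell-b\log n .
\]
For private coins, let $\ell=\rK^t(q_i|N)$, which also exceeds $d$. Obtain $u$
from one fixed program that witnesses $\ell$. Then $u$ does not depend on the
coins, and the same estimate holds for $\rK^T$. Hence (b) holds.

{\em Case 2: $\pK^t(q_i|N)\leq d$ for all $i$.} We use a second algorithm. Its
condition is $n$, and its program is a string $r$ of length $h\leq n-d-4$.

{\bf Algorithm} ${\cal B}(r)$

{\bf Step 1.} Call ${\cal A}(1,\epsilon),\ldots,{\cal A}(m,\epsilon)$ and
compute the list of Lemma~\ref{lem.sample}.

{\bf Step 2.} Among all strings of length $d+4$, let $y$ be the first one that
$S_{h+d}$ takes least often on the list.

{\bf Step 3.} Print $yr0^{n-h-d-4}$. {\bf End of Algorithm}

Step 1 finds the true list with probability at least $\frac23$. Let $y$ be the
string chosen from the true list, and let $x_r$ be the corresponding output.
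The string $y$ depends on $h$ but not otherwise on $r$. For a large enough
polynomial $T$, all $2^h$ strings $x_r$ satisfy $\rK^T(x_r|n)\leq h+c_0$, where
$c_0=|\sigma_{\cal B}|$.

The frequency of $y$ on the list is at most $2^{-d-4}$. By
Lemma~\ref{lem.sample}, $S_{h+d}$ takes the value $y$ with probability at most
$2^{-d-3}$. Every $x_r$ with $\pK^t(x_r|n)<h+d$ contributes at least
$\frac23 2^{-h-d}$ to this probability, and the contributions come from disjoint
events. So there are at most $\frac3{16}2^h$ such $x_r$.

Put $c'=c_0+a+b+2$. Given $k$ with $c'\leq k\leq n-c'\log n$, take $h=k-c_0$.
For large $n$ we have $h\leq n-d-4$ and $h+d\geq k+b\log n$. At least $2^{h-1}$
strings therefore satisfy both $\rK^T(x|n)\leq k$ and
$\pK^t(x|n)\geq k+b\log n$. Fewer than $2^{k+1}$ strings satisfy the first
inequality. Hence (a) holds.

The argument uses programs only by running them, so it is valid relative to
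every oracle.
\end{proof}

\section{From Fixed Points to Lengths at Which Time Does Not Help}
\label{sec.oracle}

We want an oracle that lists, for every slow program, many samples of its
output. The slow programs read this same oracle, so we need a fixed point.
Brouwer's theorem gives one on average over random tables. To pass to a single
table we blank out the cells that are likely to be read, and we include the
choice of these cells in the fixed point.

Let $I$ and $\Sigma$ be finite nonempty sets. A {\em table} is a map
$F:I\times\{0,1\}^g\rightarrow\Sigma$. Its arguments are {\em cells}, and the
cells $(i,r)$ with a given $i$ form {\em row} $i$. For $B=2^j\leq2^g$, a
{\em $B$-block} consists of the cells of one row whose addresses $r$ share their
first $g-j$ bits.

\begin{lemma}\label{lem.fixed}
For each $i\in I$ let $A_i$ be a randomized procedure that adaptively reads at
most $Q\geq1$ cells of a table and returns an element of $\Sigma$. Let
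$\nu_i^F$ be its output distribution on the table $F$. Put $K=|I||\Sigma|$, let
$0<\eta\leq1$, and assume that
\[
2^g\geq432K^2Q^2/\eta^3 .
\]
Then there is a table $F$ such that, for all $i\in I$, $x\in\Sigma$ and $B$, the
fraction of the $B$-blocks of row $i$ that contain $x$ is within $B\eta$ of
$1-(1-\nu_i^F(x))^B$. In particular, the frequency of $x$ in row $i$ is within
$\eta$ of $\nu_i^F(x)$.
\end{lemma}
\begin{proof}
Fix an element $\perp$ of $\Sigma$, and put $\delta=\eta^2/(36KQ)$. A {\em plan}
consists of a distribution $\mu_i$ on $\Sigma$ for each row $i$ and a number
$\phi_u\in[0,1]$ for each cell $u$. A plan defines a random table $F$ in two
steps. First fill each cell of row $i$ with a sample of $\mu_i$, and call the
result $G$. Then {\em blank} each cell $u$ with probability $\phi_u$, that is,
overwrite it with $\perp$. All these choices are independent.

Let $\nu_i$ be the expectation of $\nu_i^F$. Let $\kappa_u$ be the sum over $i$
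of the probability that $A_i$ reads $u$, taken over both $F$ and the coins. These
quantities are continuous in the plan. The plans form a compact convex set, and
\[
\big((\mu_i),(\phi_u)\big)\mapsto
\big((\nu_i),(\min\{1,\kappa_u/\delta\})\big)
\]
maps it continuously into itself. Take a fixed point. It satisfies $\nu_i=\mu_i$
for all $i$, and
\begin{equation}\label{eq.fixed}
\sum_u\phi_u\leq|I|Q/\delta,\qquad
\kappa_u<\delta\ \mbox{ whenever }\ \phi_u<1 .
\end{equation}

We claim that the random variable $Z=\nu_i^F(x)$ has variance at most $Q\delta$.
Take independent tables $F,F'$ from the plan. Run $A_i$ on $F$ and, with
independent coins, on $F'$. Both runs return $x$ with probability
$({\bf E}Z)^2$.

Let $F''$ agree with $F$ on the cells read by the first run, and with $F'$
elsewhere. Given the coins of the first run and the answers it received, the
unread cells of $F$ are still independent and have their original distributions.
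So $F''$ is distributed as $F$, independently of the coins of both runs. If we
repeat both runs on $F''$, then both return $x$ with probability ${\bf E}(Z^2)$.

The first run is unchanged by this repetition. The second can change only if, on
$F'$, it reads a cell $u$ with $\phi_u<1$ that the first run has read. There are
at most $Q$ such cells. The run on $F'$ is independent of the first run, so by
(\ref{eq.fixed}) it reads each of them with probability less than $\delta$. This
proves the claim.

Each of the following three events has probability at most $\frac14$.

(A) {\em For some $i$ and $x$ we have $|\nu_i^F(x)-\mu_i(x)|>\eta/3$.} By the
claim and Chebyshev's inequality, the probability is at most
$9KQ\delta/\eta^2=\frac14$.

(B) {\em More than $\eta2^g/3$ cells are blanked.} By (\ref{eq.fixed}) the
expected number of blanked cells is at most $36K^2Q^2/\eta^2$. Markov's
inequality gives the bound $108K^2Q^2/(\eta^32^g)\leq\frac14$.

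(C) {\em For some $i$, $x$ and $B$, the fraction of the $B$-blocks in row $i$ of
$G$ that contain $x$ differs from $1-(1-\mu_i(x))^B$ by more than $B\eta/3$.}
This fraction is an average of $2^g/B$ independent indicators with the stated
mean. For one triple, Chebyshev's inequality gives the bound $9/(4B2^g\eta^2)$.
The sum over all triples is at most $9K/(2^{g+1}\eta^2)\leq\frac14$.

Choose an outcome in which none of the three events occurs. Passing from $G$ to
$F$ changes at most a fraction $B\eta/3$ of the $B$-blocks of a row. Replacing
$\mu_i(x)$ by $\nu_i^F(x)$ changes $1-(1-\mu_i(x))^B$ by at most $B\eta/3$.
Together with the error allowed in (C), the total is at most $B\eta$.
\end{proof}

We now construct the oracle $O$. Its {\em stages} are the numbers $s_0=16$ and
$s_{j+1}=2^{s_j}$. At stage $s$ we choose a table $F_s$ with
\[
I=\{0,1\}^{2s+2},\qquad\Sigma=\{0,1\}^{s+1},\qquad g=15s .
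\]
We identify a string of length at most $s$ with its code in $\Sigma$, and take
$0^{s+1}$ for $\perp$. For $1\leq j\leq s+1$, the string $1^s0\,i\,r\,1^j$
belongs to $O$ exactly when the $j$th bit of $F_s(i,r)$ is $1$. No other strings
belong to $O$. A machine can read a cell of $F_s$ in $O(s)$ steps.

A row index is read as a triple $(e,p,n)$. Here $e$ is a bit, $p$ is a string of
length at most $s$ given by its code, and $n<2^s$ is a number. The procedures
are as follows.

The procedure $A_{(0,p,n)}$ runs $U$ on program $p$ and condition $n$ for $2^s$
steps. The procedure $A_{(1,p,n)}$ draws $|p|+1$ uniform bits, reads them as the
code of a program, and runs that program in the same way. Both answer the oracle
queries of $U$ from the earlier tables and from the table under construction. A
query cannot concern a later stage, because it has length at most $2^s$. Both
return the output of $U$ if there is one of length at most $s$. In all other
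cases, including invalid codes, they return $\perp$.

We apply Lemma~\ref{lem.fixed} with $Q=2^s$, $K=2^{3s+3}$ and $\eta=2^{-2s}$.
This is allowed because $432K^2Q^2/\eta^3<2^{14s+15}\leq2^g$. Let $F_s$ be the
first table that satisfies the conclusion. It can be found by a finite search,
so $O$ is recursive. On this table the procedures simulate $U$ with oracle $O$
exactly.

\begin{lemma}\label{lem.collapse}
There is a constant $c_1$ with the following property. Let $x$ have length $n$,
and let $s$ be the least stage with $s\geq n$. Then, relative to $O$,
\[
\rK^{c_1s}(x|n)\leq\rK^{2^s}(x|n)+c_1,\qquad
\pK^{c_1s}(x|n)\leq\pK^{2^s}(x|n)+c_1 .
\]
Consequently, item {\rm (ii)} of Theorem~\ref{thm.main} holds.
\end{lemma}
\begin{proof}
A machine can compute $s$ from $n$ in $O(s)$ steps. We may assume that the
complexity on the right is at most $s$. Otherwise the program that prints $x$
literally proves the inequality.

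Let $p$ witness $\rK^{2^s}(x|n)$. By Lemma~\ref{lem.fixed}, $x$ fills at least a
fraction $\frac23-2^{-2s}$ of row $(0,p,n)$ of $F_s$. Consider the machine that,
on program $p$, reads three random cells of this row and prints their majority
value. It takes $O(s)$ steps and prints $x$ with probability greater than
$\frac23$. This proves the first inequality.

Let $k=\pK^{2^s}(x|n)$. The procedure $A_{(1,0^k,n)}$ returns $x$ with
probability at least $\frac23 2^{-k-1}$. Take $B=2^{k+3}$. By
Lemma~\ref{lem.fixed}, the fraction of the $B$-blocks of row $(1,0^k,n)$ that
contain $x$ is at least
\[
1-\exp(-8/3)-2^{3-s}>\tfrac23 .
\]
Consider the machine that receives a program $v$ of length $k+3$ and learns $k$
from this length. It selects a $B$-block of row $(1,0^k,n)$ with its coins, and
prints the content of cell number $v$ in that block. It takes $O(s)$ steps. For
more than $\frac23$ of the coin sequences, some $v$ makes it print $x$. This
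proves the second inequality.

For item (ii), take $c\geq2c_1$. Given a large stage $s$, let $n$ be least with
$t(n)\geq c_1s$. Since $t$ is a polynomial, $t(n)\leq2c_1s$, and $n$ exceeds the
previous stage $\log s$. Every $m$ with $n\leq m\leq t(n)/c$ therefore has $s$
as the least stage that is at least $m$. Moreover $t(m)\geq c_1s$ and
$2^{t(n)/c}\leq2^s$. The two inequalities, applied at length $m$, give the
claim.
\end{proof}

\begin{corollary}\label{cor.samplers}
\rm
Item (iii) of Theorem~\ref{thm.main} holds.
\end{corollary}
\begin{proof}
Let $p$ be a program for $P$ on $U$. Choose $0<\varepsilon<1$ such that $p$ runs
for at most $n^{1/\varepsilon}$ steps on every large input $n$. On input $n$, the
sampler $P'$ finds the greatest stage $s\leq n$ and prints the content of a
random cell in row $(0,p,n)$ of $F_s$. It prints $\epsilon$ if that content is
$\perp$ or the row does not exist. This takes $O(n)$ steps.

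Let $s$ be a large stage, and let $n$ be as in item (iii). Then $A_{(0,p,n)}$
has exactly the distribution of $P$ on $n$. By Lemma~\ref{lem.fixed}, the
statistical distance is at most $\frac12|\Sigma|\eta=2^{-s}$.
\end{proof}

In \cite{DKV} the diagonalization is iterated to obtain infinite sequences all
of whose prefixes are compressible but time-bounded incompressible. For
randomized decompressors, item (ii) limits how fast such prefixes can be
decompressed.

\begin{corollary}
\rm
Relative to $O$, for every polynomial $t$ with $t(n)\geq cn$ and every infinite
binary sequence, infinitely many prefixes $x$ satisfy
$\rK^t(x|n)\leq\rK^\tau(x|n)+c$, where $n=|x|$ and $\tau=2^{t(n)/c}$.
\end{corollary}

\section{Conclusions}\label{sec.concl}

For randomized decompressors with a polynomial time bound $t$, we have
determined how closely spaced the lengths that profit from more time can be
guaranteed to be by relativizing methods. From any large $n$ one has to go no
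further than $3t(n)$, and relative to an oracle one may have to go beyond
$t(n)/c$. The same oracle rules out a relativizing almost-everywhere hierarchy
for sampling.

Three questions remain. Our saving is logarithmic, and we do not obtain the
nearly maximal gap of Lemma~\ref{lem.dkv} within polynomial time. Without an
oracle, a hierarchy for $\rK$ or $\pK$ may well hold at all large lengths, but
its proof cannot relativize. Finally, for samplers of $n$-bit strings and
statistical distance, we do not know whether the separating lengths must be
polynomially spaced, as they are for description length, or can be exponentially
far apart, as they can for short outputs.

\end{document}
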